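# When the Dual Update Is Fast Enough, Homogeneous Data Is the Worst Case: A Duality Theorem for Distributed Least Squares on Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhu and Ye proposed that data heterogeneity slows primal distributed methods and speeds up primal-dual ones. They proved the second claim for distributed ADMM in certain penalty ranges, and for EXTRA with two agents and proportional Hessians. We prove it, under an explicit condition on the speed of the dual update, for any number of agents, any connected network with a fixed symmetric positive semidefinite mixing matrix, and any positive semidefinite local Hessians with positive definite average. The results concern least squares, and the primal-dual rates also hold locally for $C^2$ convex losses.

First, for a family that includes distributed ADMM, SCAFFOLD and NIDS, the convergence factor is at most the larger of two numbers: the factor of the local solver on the pooled data, and an explicit dual factor. When the first dominates, homogeneous data is the worst case for the primal-dual method and the best case for its primal counterpart. Second, a bound of the same form holds for EXTRA and gradient tracking at step sizes of order $1/L$, which settles the question Zhu and Ye left open for EXTRA. The condition is sharp for EXTRA and NIDS. Third, with a server and tuned parameters, unmodified ADMM and SCAFFOLD solve least squares in $O(\sqrt\kappa\log(\kappa/\epsilon))$ rounds. Here $\kappa$ is local smoothness divided by *global* strong convexity, so every local Hessian may be singular.

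## 1. Introduction

Distributed learning methods alternate local computation with averaging. Primal methods such as FedAvg average local models. Primal-dual methods such as distributed ADMM (D-ADMM), SCAFFOLD and EXTRA also maintain multipliers that correct for differences among agents. In the usual analyses, heterogeneous data only makes the guarantees worse.

Zhu and Ye (2022) observed that it can make primal-dual methods faster, and described this as a duality between the two families. For EXTRA with general Hessians they gave numerical evidence and left the proof open, because the iteration matrix has complex eigenvalues. They also asked which other primal-dual methods behave this way.

We answer both questions. Fix a local solver, and let $a(\mu)$ be its convergence factor on the pooled least squares problem. Consider the primal method and the primal-dual method built on this solver. Under Assumptions 3.1 and 3.2 below, and provided $a(\mu)$ is at least an explicit dual factor $r_d$, every distribution of the data satisfies

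$$r_{\text{primal-dual}}\ \le\ a(\mu)\ \le\ r_{\text{primal}},$$

with equality on both sides for homogeneous data. In this regime, a decentralized primal-dual method on arbitrarily heterogeneous data is asymptotically at least as fast as its solver running on one machine with all the data.

The local Hessians need not commute, be similar, or be invertible. Throughout, gradients are exact, all agents participate, and the mixing matrix is fixed, symmetric and positive semidefinite.

## 2. Literature Review

The closest work is Zhu and Ye (2022). Their main theorem shows that homogeneous data is the worst case for D-ADMM with a server when the local Hessians are positive definite and the penalty exceeds all their eigenvalues. The spectrum is then real, and a matrix Jensen inequality applies. They also treat small penalties for two agents. Their EXTRA and FedAvg results assume proportional Hessians. The duality, and the use of Jensen's inequality to explain it, are their ideas. Benefits of heterogeneity for other algorithms appear in Velasevic et al. (2023) and Chen et al. (2026).

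For primal methods, the cost of heterogeneity is well documented; see Patel et al. (2026) for recent bounds. We describe a local solver by a scalar function of the local Hessian, as Charles and Konečný (2021) do.

For primal-dual methods, Li et al. (2019) and Xu et al. (2021) obtain rates that are the maximum of a function term and a network term. Giselsson and Boyd (2017) and Mishchenko et al. (2022) obtain square-root dependence on the condition number for ADMM and ProxSkip. These results use strong convexity of each local loss, so they do not give a rate in terms of the pooled Hessian. Tian et al. (2026) compute worst-case rates of gradient tracking over a class of smooth strongly convex losses.

When only the average is strongly convex, EXTRA and NIDS are known to converge linearly (Shi et al. 2015, Li and Yan 2021), and Iutzeler et al. (2016) express the rate of ADMM as a spectral radius. Dai and Yan (2026) prove bounds linear in $\kappa$ for FedDyn and SCAFFOLD, for general convex losses with partial participation. They ask whether FedDyn admits a better dependence on $\kappa$. Corollary 4.1 shows that it does for least squares with full participation.

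Locating complex eigenvalues through imaginary parts of Rayleigh quotients is standard for saddle point problems (Benzi and Simoncini 2006, Zhang et al. 2022). For real eigenvalues we use quasi-definiteness (Vanderbei 1995). The new ingredients are Lemma A.1, which bounds complex eigenvalues with no lower bound on local curvature, and Lemma A.2, which replaces operator convexity by a scalar tangent inequality.

Section 3 states the theory, Section 4 applies it to parameter choice and data sharing, and Section 5 concludes. All proofs are in the Appendix.

## 3. Theory

There are $b$ agents, who minimize $F=\frac1b\sum_i f_i$ over $\mathbb R^p$. Let $\beta^*$ be a minimizer, and put

$$H_i=\nabla^2f_i(\beta^*),\qquad H=\operatorname{diag}(H_1,\dots,H_b),\qquad \bar H=\tfrac1b\textstyle\sum_iH_i .$$

(Zhu and Ye write $\bar H$ for the sum.) The *homogeneous* structure $H^{\rm hom}$ gives every agent the Hessian $\bar H$.

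Stacked vectors carry the inner product $\frac1b\sum_i\langle x_i,y_i\rangle$, and $b\times b$ matrices act on them blockwise. Let $P=\frac1b\mathbf 1\mathbf 1^\top$ and $\mathcal D=\ker P$.

**Assumption 3.1.** Each $f_i$ is convex and $C^2$, with $0\preceq H_i\preceq LI$ and $\mu:=\lambda_{\min}(\bar H)>0$. The mixing matrix $W$ is symmetric, $W\mathbf 1=\mathbf 1$, and its eigenvalues on $\mathcal D$ lie in $[0,1-\sigma]$ for some $\sigma\in(0,1]$.

Write $\kappa=L/\mu$ and $\Lambda=I-W$. A server corresponds to $W=P$ and $\sigma=1$.

In each round, agent $i$ applies a *local solver* to $f_i+\langle\lambda_i,\cdot\rangle$, starting at $\beta_i$. On a quadratic loss the solver returns

$$y_i=\beta_i-\varphi(H_i)\big(\nabla f_i(\beta_i)+\lambda_i\big)$$

for a scalar function $\varphi$. The agents then communicate once:

$$\beta^{+}=Wy,\qquad \lambda^{+}=\lambda+\gamma\Lambda y,\qquad \lambda^0=0. \tag{1}$$

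The *primal method* has $\gamma=0$, and the *primal-dual method* has $\gamma>0$. The solver contracts a direction of curvature $h$ by the factor $a(h)=1-h\varphi(h)$.

**Assumption 3.2.** The function $a$ is $C^3$ on $[0,L]$, with $a\ge0$, $a''\ge0$, $a'''\le0$, and $a'<0$ on $[0,L)$. The dual step size of the primal-dual method satisfies

$$0<\gamma\varphi(0)\le\min\{1,\ (\gamma+h)\varphi(h)\}\qquad(0\le h\le L).$$

Three standard solvers satisfy this assumption (Appendix A.1):

- **(P)** One proximal step with penalty $\rho$, and $\gamma=\rho$.
- **(G)** $K$ gradient steps of size $\eta\le1/L$, and $\gamma=1/(K\eta)$.
- **(I)** $K$ gradient steps of size $\eta\le1/(L+\rho)$ on the subproblem of (P), and $\gamma=\rho$.

With a server, (P) gives D-ADMM, which has the same local iterates as FedDyn with full participation. Likewise (G) gives SCAFFOLD with its second control-variate option and unit server step (Karimireddy et al. 2020), and (I) gives an inexact ADMM. On a network, (G) gives Local Exact-Diffusion (Alghunaim 2024), and NIDS when $K=1$.

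Let $T$ be the Jacobian of (1) at the solution, in the variables $(\beta,\lambda/\gamma)$ with $\lambda\in\mathcal D$. Let $r(H)$ be its spectral radius, so smaller is faster. For least squares the errors obey $e^{t+1}=Te^t$ exactly. For other losses and the three solvers above, Ostrowski's theorem applies (Ortega and Rheinboldt 1970, §10.1): if $r(H)<1$, all nearby trajectories converge, with $\limsup\|e^t\|^{1/t}\le r(H)$.

Table 1 summarizes the results.

| Method | Pooled factor | Squared dual factor $r_d^2$ |
|---|---|---|
| (P): D-ADMM | $\rho/(\rho+\mu)$ | $1-\sigma\rho/(\rho+L)$ |
| (G), $\eta=1/L$: SCAFFOLD | $(1-1/\kappa)^K$ | $1-\sigma/K$ |
| NIDS, $\eta\le1/L$ | $1-\eta\mu$ | $1-\sigma$ |
| EXTRA, $\eta\le1/(2L)$ | $1-\eta\mu$ | $1-\sigma/2$ |
| Gradient tracking, $\eta\le1/(4L)$ | $1-\eta\mu$ | $1-\sigma^2/6$ |

*Table 1. Under Assumption 3.1, $r(H)$ is at most the larger of the pooled factor and $r_d$.*

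### 3.1 Primal Method Analysis

On least squares, the primal method has iteration matrix $Wa(H)$. Let $r_0(H)$ be its spectral radius. This is the rate of convergence to the method's own fixed point, which is generally biased.

**Proposition 3.3.** *Under Assumptions 3.1 and 3.2, $r_0(H)\ge a(\mu)=r_0(H^{\rm hom})$.*

### 3.2 Primal Dual Algorithm Analysis

#### 3.2.1 D-ADMM, SCAFFOLD and NIDS

We start with an example. Take a server, $p=1$, $b=400$, and $K=10$ local steps of size $1/L$. If every agent has curvature $L/400$, FedAvg and SCAFFOLD both have factor $0.9753$. Now give curvature $L$ to one agent and zero to the others, which leaves the pooled curvature unchanged. FedAvg slows to $0.9975$, while SCAFFOLD improves to $0.9632$ (see (A.8)).

**Theorem 3.4.** *Under Assumptions 3.1 and 3.2, let*

$$r_d=\sqrt{1-\sigma\gamma\varphi(L)},\qquad r_*=\max\{a(\mu),r_d\}.$$

1. *We have $r(H)\le r_*$. Every eigenvalue of $T$ of modulus greater than $r_d$ is real and positive.*
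2. *If $a(\mu)\ge r_d$, then*
$$r(H)\ \le\ r(H^{\rm hom})=a(\mu)=r_0(H^{\rm hom})\ \le\ r_0(H).$$
3. *Suppose $a(\mu)>r_d$. Suppose also that $W\succ0$, or the solver is (P), or it is (G) with $K\ge2$. Then $r(H)=a(\mu)$ if and only if some $v\ne0$ satisfies $H_iv=\mu v$ for all $i$.*
4. *For an absolute constant $c_0$, all $t\ge0$ and all $0<\varepsilon\le(1-r_*)/2$,*
$$\|T^t\|\le c_0\,\varepsilon^{-24}(r_*+\varepsilon)^t.$$

The condition $a(\mu)\ge r_d$ says that the multipliers settle faster than the pooled problem is solved. For D-ADMM with a server it holds once $\rho\ge\sqrt{3L\mu}$, compared with $\rho>L$ in Zhu and Ye's main theorem. Part 4 does not depend on $b$ or $p$, and its exponent has not been optimized.

The reason for the duality can be seen on a mode that decays like $z^t$. In the primal method with a server, an agent of curvature $h$ enters the eigenvalue equation through $z-a(h)$. This function is concave, so spreading out the curvatures lowers the average response. In the primal-dual method, the agent enters through

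$$R_z(h)=\frac{z-a(h)}{\gamma\varphi(h)-(1-z)}. \tag{2}$$

The denominator is the margin by which the agent's multiplier outruns the mode, and it is nonincreasing in $h$. After the division, $R_z$ lies *above* its tangent at its zero. This reverses Jensen's inequality.

#### 3.2.2 Other Primal Dual Methods

EXTRA (Shi et al. 2015) and gradient tracking (Nedić et al. 2017) are not of the form (1). With $\nabla f$ the stacked local gradients, they can be written as

$$\beta^+=\beta-U\beta-\eta\nabla f(\beta)-\xi,\qquad \xi^+=\xi+V\beta,\qquad \xi\in\mathcal D .$$

EXTRA has $(U,V)=(\Lambda,\Lambda/2)$, and gradient tracking has $(U,V)=(2\Lambda,\Lambda^2)$. Again $r(H)$ is the spectral radius of the Jacobian.

**Theorem 3.5.** *Let Assumption 3.1 hold. For EXTRA, take $0<\eta\le1/(2L)$ and $r_d=\sqrt{1-\sigma/2}$. For gradient tracking, take $0<\eta\le1/(4L)$ and $r_d=\sqrt{1-\sigma^2/6}$. Then*

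$$r(H)\le\max\{1-\eta\mu,\ r_d\}.$$

*If $1-\eta\mu\ge r_d$, homogeneous data attains the bound. If $1-\eta\mu>r_d$, the bound is attained exactly when some $v\neq0$ satisfies $H_iv=\mu v$ for all $i$.*

Zhu and Ye take $W=P$ and $\eta<1/(2\lambda_{\max}(\sum_iH_i))$. For $b\ge2$ this gives $1-\eta\mu>3/4>r_d$. Hence, under their own step size condition, homogeneous data is the worst case for EXTRA for every number of agents and all local Hessians.

The dual factor cannot be dropped from these theorems.

**Proposition 3.6.** *Let $W=(1-\sigma)I+\sigma P$.*

1. *Consider NIDS or EXTRA with the step sizes of Table 1. Let $\sigma<1$, $b\ge3$ and $\bar H\preceq(1-2/b)LI$. The largest value of $r(H)$ over data with average $\bar H$ satisfying Assumption 3.1 is exactly $\max\{1-\eta\mu,r_d\}$. Homogeneous data attains it if and only if $1-\eta\mu\ge r_d$.*
2. *Consider (G) with $\eta=1/L$. Let $p=1$, $b=\kappa\ge2$, $H_1=L$, and $H_i=0$ for $i>1$. Then $r(H)^2\ge r_d^2-\sigma/\kappa$. If moreover $\sigma=1$ and $\kappa=4K^2$, then as $K\to\infty$,*
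$$\frac{1-r(H)}{1-a(\mu)}\to2,\qquad \frac{1-r_0(H)}{1-a(\mu)}\sim\frac1K .$$

#### 3.2.3 Impact of the Level of Heterogeneity

For $\tau\in[0,1]$, put $H_i^\tau=\bar H+\tau(H_i-\bar H)$. This scales the heterogeneity and keeps the pooled Hessian fixed.

**Theorem 3.7.** *Under the hypotheses of Theorem 3.4 or 3.5, as appropriate:*

1. *For (P), NIDS, EXTRA and gradient tracking, $\max\{r(H^\tau),r_d,\frac12\}$ is nonincreasing in $\tau$.*
2. *For method (1) and for EXTRA, let $W\preceq W'$ both satisfy Assumption 3.1 with the same $\sigma$, and let $r,r'$ be their factors on the same data. Then $r'\le\max\{r,r_d\}$.*
3. *For method (1), let $\delta=\mu\varphi(0)/(\sigma\gamma\varphi(L))$. If $\delta\le1/8$, then*
$$1\le\frac{1-r(H)}{1-a(\mu)}\le1+6\delta .$$

By part 2, weaker mixing does not slow these methods as long as the factor stays above $r_d$. Part 3 shows that the duality is asymmetric. Heterogeneity can slow a primal method by an unbounded factor, but it gains little for a primal-dual method whose dual update is very fast.

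## 4. Algorithm Design

The bound $r_*$ depends on the data only through $L$ and $\mu$. One choice of parameters therefore serves every data structure.

**Corollary 4.1.** *Consider least squares under Assumption 3.1. Run (1) with solver (P) and $\rho=\sqrt{L\mu/\sigma}$, or with solver (G), $\eta=1/L$ and $K=\lceil\sqrt{\kappa\sigma}\rceil$. For $0<\epsilon\le\frac12$, the error in $(\beta,\lambda/\gamma)$ falls by the factor $\epsilon$ within*

$$O\!\Big(\Big(\sqrt{\kappa/\sigma}+1/\sigma\Big)\log\frac{\kappa}{\sigma\epsilon}\Big)\ \text{ rounds.}$$

For $\kappa\sigma\ge1$, the leading factor matches the $\sqrt{\kappa/\sigma}$ black-box lower bound of Scaman et al. (2017), which already holds when every local loss is $\mu$-strongly convex. The methods use no momentum, restarts or random communication times.

The theory also limits what data sharing can do at fixed parameters. For the methods in Theorem 3.7(1), moving all local Hessians proportionally toward $\bar H$ cannot improve a factor that exceeds $\max\{r_d,\frac12\}$. For method (1) with $\delta\le1/8$, no rearrangement that preserves $\bar H$ and $0\preceq H_i\preceq LI$ improves $1-r$ by more than the factor $1+6\delta$. Large gains from sharing must therefore come from a slow dual update, from retuning, or from a different algorithm.

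## 5. Conclusions

The duality proposed by Zhu and Ye holds for least squares with arbitrary local Hessians, undirected networks and a broad class of local solvers, provided the dual update is fast enough. For EXTRA and NIDS, the condition is necessary as well as sufficient over networks with a given spectral gap.

Several questions remain. For nonquadratic losses our rates are local, and the constant for gradient tracking is not claimed to be sharp. Directed networks, partial participation, and the variant of Fed-ADMM with several local dual updates are not covered.

## References

- Alghunaim (2024). Local exact-diffusion for decentralized optimization and learning. *IEEE Trans. Automat. Control*.
- Benzi, Simoncini (2006). On the eigenvalues of a class of saddle point matrices. *Numer. Math.*
- Charles, Konečný (2021). Convergence and accuracy trade-offs in federated learning and meta-learning. *AISTATS*.
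- Chen, Wang, Wang (2026). Accelerating optimization and machine learning through decentralization. arXiv:2604.19518.
- Dai, Yan (2026). Federated optimization under averaged strong convexity assumption. arXiv:2611.39302.
- Giselsson, Boyd (2017). Linear convergence and metric selection for Douglas–Rachford splitting and ADMM. *IEEE Trans. Automat. Control*.
- Iutzeler, Bianchi, Ciblat, Hachem (2016). Explicit convergence rate of a distributed alternating direction method of multipliers. *IEEE Trans. Automat. Control*.
- Karimireddy et al. (2020). SCAFFOLD: Stochastic controlled averaging for federated learning. *ICML*.
- Li, Shi, Yan (2019). A decentralized proximal-gradient method with network independent step-sizes and separated convergence rates. *IEEE Trans. Signal Process.*
- Li, Yan (2021). On the linear convergence of two decentralized algorithms. *J. Optim. Theory Appl.*
- Mishchenko, Malinovsky, Stich, Richtárik (2022). ProxSkip. *ICML*; arXiv:2202.09357.
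- Nedić, Olshevsky, Shi (2017). Achieving geometric convergence for distributed optimization over time-varying graphs. *SIAM J. Optim.*
- Ortega, Rheinboldt (1970). *Iterative Solution of Nonlinear Equations in Several Variables*.
- Patel et al. (2026). What's in a smoothness constant? arXiv:2607.14731.
- Scaman, Bach, Bubeck, Lee, Massoulié (2017). Optimal algorithms for smooth and strongly convex distributed optimization in networks. *ICML*.
- Shi, Ling, Wu, Yin (2015). EXTRA: An exact first-order algorithm for decentralized consensus optimization. *SIAM J. Optim.*
- Tian, Chai, Xu (2026). Exact worst-case convergence rates of distributed gradient tracking methods. arXiv:2607.23601.
- Vanderbei (1995). Symmetric quasidefinite matrices. *SIAM J. Optim.*
- Velasevic, Parasnis, Brinton, Azizan (2023). Distributed linear solvers and data heterogeneity. arXiv:2304.10640.
- Xu, Tian, Sun, Scutari (2021). Distributed algorithms for composite optimization: Unified framework and convergence analysis. *IEEE Trans. Signal Process.*
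- Zhang, Wang, Lessard, Grosse (2022). Near-optimal local convergence of alternating gradient descent-ascent for minimax optimization. *AISTATS*.
- Zhu, Ye (2022). How a small amount of data sharing benefits distributed optimization and learning: The upside of data heterogeneity. arXiv:2208.09735, revised version.

# Appendix

## A. Proofs for Sections 3 and 4

### A.1 The three solvers satisfy Assumption 3.2

For (P), $a(h)=\rho/(\rho+h)$ and $(\gamma+h)\varphi(h)=1=\gamma\varphi(0)$.

For (G), put $m=1-\eta h\in[0,1]$. Then $a=m^K$, $\gamma\varphi(0)=1$, and $\varphi=\eta\sum_{j<K}m^j\ge\varphi(0)a$. Hence $\gamma(\varphi(0)-\varphi(h))\le1-a(h)=h\varphi(h)$, with strict inequality for $h>0$.

For (I), put $m=1-\eta(\rho+h)\in[0,1]$. Then $a=m^K+\eta\rho\sum_{j<K}m^j$. Also $(\gamma+h)\varphi(h)=1-m^K$ is increasing in $h$ and at most $1$.

In the last two cases $a$ is a nonconstant polynomial in $m$ with nonnegative coefficients, which gives the sign conditions. ∎

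### A.2 Proof of Proposition 3.3

Let $A=a(H)\succeq0$, and let $v$ be a unit vector with $\bar Hv=\mu v$. Since $W\succeq P$,

$$r_0(H)=\lambda_{\max}(A^{1/2}WA^{1/2})\ge\lambda_{\max}(PAP)\ge\tfrac1b\textstyle\sum_iv^\top a(H_i)v\ge a(\mu).$$

The last step uses $a(h)\ge a(\mu)+a'(\mu)(h-\mu)$. For homogeneous data the matrix is $W\otimes a(\bar H)$, whose spectral radius is $a(\mu)$. ∎

### A.3 Proof of Theorem 3.4

**Part 1. Reduction to a matrix polynomial.** The function $\varphi(h)=-\int_0^1a'(sh)\,ds$ is positive and nonincreasing. Put

$$g=\gamma\varphi(L),\qquad A=a(H),\qquad C=I-\gamma\varphi(H).$$

Then $A$ and $C$ commute, $0\preceq A\preceq I$, and $0\preceq C\preceq(1-g)I$. On errors $(x,\xi)$ with $\xi\in\mathcal D$,

$$T(x,\xi)=(Wy,\ \xi+\Lambda y),\qquad y=Ax-(I-C)\xi .$$

The number $1$ is not an eigenvalue. Indeed, a fixed vector has $\Lambda y=0$, so $x=y=\mathbf 1\otimes v$ and $Hx+\gamma\xi=0$. Averaging gives $\bar Hv=0$, so $x=\xi=0$.

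Let $z\ne0,1$. The equation $(z-T)(x,\xi)=(x',\xi')$ is equivalent to

$$x=\frac{Wy+x'}{z},\qquad \xi=\frac{\Lambda y+\xi'}{z-1},\qquad \Pi(z)y=(z-1)Ax'-z(I-C)\xi', \tag{A.1}$$

where $\Pi(z)=(z-1)(z-A)W+z(z-C)\Lambda$. So $z$ is an eigenvalue exactly when $\Pi(z)$ is singular.

Suppose $\Pi(z)y=e$. Write $w=Wy$, $u=\Lambda y$, $w_0=Pw$ and $w_1=w-w_0$. Then $y=w+u$ and

$$(z-1)(z-A)w+z(z-C)u=e. \tag{A.2}$$

Diagonalizing $W$ gives

$$\langle u,w\rangle\ge0,\qquad \sigma\langle u,w\rangle\le(1-\sigma)\|u\|^2,\qquad \sigma\|w_1\|^2\le(1-\sigma)\langle u,w\rangle. \tag{A.3}$$

We keep $e$ general because Part 6 needs it.

**Part 2. Nonreal eigenvalues.**

**Lemma A.1.** *Let $\alpha,c\in[0,1]$ and $\psi(z)=(z-1)(z-c)/(z-\alpha)$. If $z\notin\mathbb R$ and $|z|^2\ge c$, then $|z|^2\operatorname{Im}\psi(z)/\operatorname{Im}z\ge|z|^2-c$.*

*Proof.* Partial fractions give $\operatorname{Im}\psi/\operatorname{Im}z=1+(1-\alpha)(\alpha-c)/|z-\alpha|^2$. Expanding both sides verifies

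$$c|z-\alpha|^2+|z|^2(1-\alpha)(\alpha-c)=\alpha(1-\alpha)(|z|^2-c)+\alpha c|1-z|^2 .$$

The right side is nonnegative. Divide by $|z-\alpha|^2$. ∎

Let $z\notin\mathbb R$ with $|z|>r_d$, so that $|z|^2>1-g$. Multiplying (A.2) by $\frac{z-1}{z}(z-A)^{-1}$ gives

$$\frac{(z-1)^2}{z}\,w+\Psi u=e_1, \tag{A.4}$$

where $\Psi=(z-1)(z-C)(z-A)^{-1}$ and $e_1=\frac{z-1}{z}(z-A)^{-1}e$.

Take the inner product with $u$, take imaginary parts, and multiply by $|z|^2/\operatorname{Im}z$. Applying Lemma A.1 in an eigenbasis of $H$ yields

$$(|z|^2-1)\langle u,w\rangle+(|z|^2-1+g)\|u\|^2\le\frac{|z|^2\|u\|\|e_1\|}{|\operatorname{Im}z|}.$$

If $|z|\le1$, then by (A.3) the left side is at least $\sigma^{-1}(|z|^2-r_d^2)\|u\|^2$. If $|z|>1$, it is at least $(|z|^2-r_d^2)\|u\|^2$. In both cases,

$$(|z|^2-r_d^2)\|u\|\le|z|^2\|e_1\|/|\operatorname{Im}z|. \tag{A.5}$$

For $e=0$ this gives $u=0$, and then $w=0$ by (A.4). So $z$ is not an eigenvalue.

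**Part 3. Real $z<0$ or $z>1$.** The matrices $D_1=(z-1)(z-A)$ and $D_2=z(z-C)$ commute and are positive definite. By (A.2) and (A.3),

$$\langle w,D_2^{-1}D_1w\rangle\le\|w\|\,\|D_2^{-1}e\|.$$

For $e=0$ this forces $w=0$, and then $u=0$.

**Part 4. Real $z\in(r_d,1)$.** Put $\theta=1-z$. Since $r_d\ge1-\sigma g$, we have $\theta<\sigma g$ and $z-C\succeq(g-\theta)I\succ0$. With $R=R_z(H)$ from (2), equation (A.2) becomes

$$Rw-\tfrac z\theta u=e_2,\qquad e_2=-\theta^{-1}(z-C)^{-1}e.$$

Take the inner product with $w_0-w_1$. Since $u\in\mathcal D$, we obtain

$$\langle w_0,Rw_0\rangle+\Big[\tfrac z\theta\langle u,w\rangle-\langle w_1,Rw_1\rangle\Big]=\operatorname{Re}\langle w_0-w_1,e_2\rangle. \tag{A.6}$$

We have $R\preceq\frac{z}{g-\theta}I$. By (A.3), the bracket is therefore at least

$$\frac{z(\sigma g-\theta)}{\theta\sigma(g-\theta)}\langle u,w\rangle\ \ge\ z(\sigma g-\theta)\|w_1\|^2. \tag{A.7}$$

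It remains to bound the first term of (A.6).

**Lemma A.2.** *Let $z\in(r_d,1)$ satisfy $z\ge a(\mu)$, and let $h_0\in(0,\mu]$ solve $a(h_0)=z$. Then $R_z(h)=q(h)(h-h_0)$, where $q$ is positive and nondecreasing on $[0,L]$. Consequently $\frac1b\sum_iR_z(H_i)\succeq(z-a(\mu))I$.*

*Proof.* We can write $z-a(h)=(h-h_0)(\varphi(h)-E(h))$, where

$$E(h)=\int_0^1\big[a'(sh+(1-s)h_0)-a'(sh)\big]\,ds .$$

Since $a'$ is concave, $E$ is nonincreasing. By Assumption 3.2,

$$\gamma E(0)=\gamma(\varphi(0)-\varphi(h_0))\le h_0\varphi(h_0)=\theta .$$

The function $q=(\varphi-E)/(\gamma\varphi-\theta)$ satisfies

$$\gamma q(h)=1+\frac{\theta-\gamma E(h)}{\gamma\varphi(h)-\theta}.$$

The numerator is nonnegative and nondecreasing. The denominator is positive and nonincreasing. This proves the first claim, and it follows that $R_z(h)\ge q(h_0)(h-h_0)$.

Averaging over agents gives $\frac1b\sum_iR_z(H_i)\succeq q(h_0)(\mu-h_0)I$. Finally, $q(h_0)=-a'(h_0)/(\gamma\varphi(h_0)-\theta)\ge-a'(h_0)$, and convexity gives $-a'(h_0)(\mu-h_0)\ge z-a(\mu)$. ∎

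For $z\ge a(\mu)$, then, (A.6) and (A.7) give

$$(z-a(\mu))\|w_0\|^2+z(\sigma g-\theta)\|w_1\|^2\le\|w\|\|e_2\|.$$

If $z>a(\mu)$ and $e=0$, then $w=0$, and so $u=0$. Together with Parts 1–3, this proves statement 1.

**Part 5. Equality cases.** If $H_iv=\mu v$ for all $i$, then $(\mathbf 1\otimes v,0)$ is an eigenvector of $T$ with eigenvalue $a(\mu)$. This applies to homogeneous data, so statement 2 follows from Proposition 3.3. It also proves the "if" direction of statement 3.

Conversely, suppose $r(H)=a(\mu)>r_d$. By statement 1, $z=a(\mu)$ is an eigenvalue, and here $h_0=\mu$. For a nonzero null vector $y$ of $\Pi(z)$, both terms of (A.6) vanish. Thus $w_1=0$, $w_0\ne0$ and $\langle w_0,Rw_0\rangle=0$.

If $W\succ0$, then $w_1=0$ forces $u=0$. Hence $Rw_0=0$, which means $Hw_0=\mu w_0$.

In the other two cases, $q$ is strictly increasing:

- For (P), $\theta-\gamma E=\theta(1-\rho\varphi)$ is strictly increasing.
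- For (G) with $K\ge2$, $\varphi$ is strictly decreasing, and $\theta-\gamma E(0)>0$ by A.1.

So $R_z(h)>q(\mu)(h-\mu)$ for $h\ne\mu$. Since $\langle w_0,(H-\mu)w_0\rangle\ge0$, we again get $Hw_0=\mu w_0$. This proves statement 3.

**Part 6. The finite-time bound.** Implied constants in this part are absolute. On the circle $|z|=r_*+\varepsilon$ we have $\varepsilon\le|z|\le1-\varepsilon$ and $|z|^2-r_d^2\ge\varepsilon^2$.

- At nonreal points, $\|e_1\|\le2\|e\|/(\varepsilon|\operatorname{Im}z|)$ and $\|\Psi\|\le4/|\operatorname{Im}z|$. So (A.4) and (A.5) give $\|\Pi(z)^{-1}\|=O(\varepsilon^{-5}|\operatorname{Im}z|^{-3})$.
- At the positive real point, each of $z$, $\theta$, $\sigma g-\theta$ and $z-a(\mu)$ is at least $\varepsilon$. Part 4 gives $\|e_2\|\le\varepsilon^{-2}\|e\|$ and $\|w\|\le\varepsilon^{-4}\|e\|$. Since $\|R\|\le1/\varepsilon$, also $\|u\|=O(\varepsilon^{-6})\|e\|$.
- At the negative real point, the spectra of $D_1$ and $D_2$ lie in $[\varepsilon^2,4]$. Part 3 gives $\|w\|=O(\varepsilon^{-4})\|e\|$, and then $\|u\|=O(\varepsilon^{-6})\|e\|$.

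The polynomial $\Pi$ is Lipschitz on the unit disk with an absolute constant. So the bound $\|\Pi(z)^{-1}\|=O(\varepsilon^{-6})$ persists within distance $c\varepsilon^6$ of the two real points, for a small absolute $c>0$. On the rest of the circle, $|\operatorname{Im}z|\ge c\varepsilon^6/\sqrt2$.

Hence $\|\Pi(z)^{-1}\|=O(\varepsilon^{-23})$ on the whole circle, and $\|(z-T)^{-1}\|=O(\varepsilon^{-24})$ by (A.1). Cauchy's formula $T^t=\frac1{2\pi i}\oint z^t(z-T)^{-1}dz$ proves statement 4. ∎

### A.4 Proof of Theorem 3.5

As before, $1$ is not an eigenvalue: $Vx=0$ makes $x$ a consensus vector, and averaging $\eta Hx+\xi=0$ gives $x=\xi=0$. With $s=z-1\ne0$ and $D=U+\eta H$, the number $z$ is an eigenvalue exactly when

$$(s^2+sD+V)x=0$$

for some unit vector $x$. This is impossible for real $s>0$.

**Case 1: $z$ is nonreal.** Put $d=\langle x,Dx\rangle$ and $\nu=\langle x,Vx\rangle$. Then $s^2+ds+\nu=0$, so

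$$|s|^2=\nu>0,\qquad 2\operatorname{Re}s=-d,\qquad 1-|z|^2=d-\nu .$$

Subtracting the scalar equation from the vector equation gives $s(D-d)x=-(V-\nu)x$. For symmetric $M$, write $\operatorname{Var}M=\|(M-\langle x,Mx\rangle)x\|^2$.

For EXTRA, put $h=\eta\langle x,Hx\rangle=d-2\nu$. The identity becomes

$$s(\eta H-h)x=-(2s+1)(V-\nu)x,$$

and $|2s+1|^2=1-2h>0$. Since $V^2\succeq\frac\sigma2V$ and $0\preceq\eta H\preceq\frac12I$,

$$(1-2h)\,\nu\,(\tfrac\sigma2-\nu)\le(1-2h)\operatorname{Var}V=\nu\operatorname{Var}(\eta H)\le\nu h(\tfrac12-h).$$

Thus $\nu+h/2\ge\sigma/2$, and $1-|z|^2=\nu+h\ge\sigma/2$.

For gradient tracking, $V^2\succeq\sigma^2V$ and $0\preceq D\preceq\frac94I$. Therefore

$$\sigma^2-\nu\le\operatorname{Var}V/\nu=\operatorname{Var}D\le\tfrac94d .$$

Since $\nu\le d/2$, we get $\sigma^2\le\frac{11}{2}(d-\nu)$. For both methods, $|z|\le r_d$.

**Case 2: $z=1-\theta$ with $\theta>0$.** The equation is $M_zx=0$, where $M_z=\eta H+U-\theta-V/\theta$. We have $M_z\preceq k(\Lambda)$, with

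$$k(\ell)=(\tfrac12-\theta)(1-\ell/\theta)\ \text{ for EXTRA},\qquad k(\ell)=\tfrac14-(\ell-\theta)^2/\theta\ \text{ for gradient tracking}.$$

If $z<-r_d$, then $\theta>1$ for EXTRA and $\theta>1.9$ for gradient tracking. So $k<0$ on $[0,1]$, and $z$ is not an eigenvalue.

If $r_d<z<1$, then $\theta<\sigma/2$ for EXTRA and $\theta<\sigma^2/6$ for gradient tracking. So $k<0$ on $[\sigma,1]$, and $M_z$ is negative definite on $\mathcal D$. Write $x=\mathbf 1\otimes v+x_1$ with $x_1\in\mathcal D$. Testing $M_zx=0$ against $\mathbf 1\otimes v-x_1$ gives

$$v^\top(\eta\bar H-\theta)v-\langle x_1,M_zx_1\rangle=0 .$$

For $\theta<\eta\mu$ this forces $x=0$, which proves the bound. For $\theta=\eta\mu$ it forces $x_1=0$, and then $M_zx=0$ says that $H_iv=\mu v$ for all $i$. Conversely, any such $v$ gives the eigenvalue $1-\eta\mu$. ∎

### A.5 Proof of Proposition 3.6

**Statement 1.** Take $H_1=H_2=0$ and $H_i=b\bar H/(b-2)$ for $i>2$. Put $\omega=1-\sigma$. On vectors $(v,-v,0,\dots,0)$, the eigenvalue equation is $z^2-2\omega z+\omega=0$ for NIDS and $s^2+\sigma s+\sigma/2=0$ for EXTRA. In both cases the roots are nonreal with $|z|=r_d$. Homogeneous data has the eigenvalue $1-\eta\mu$. So the upper bound is attained.

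It remains to show that on homogeneous data, all modes in $\mathcal D$ have modulus strictly below $r_d$. (The consensus modes lie in $[0,1-\eta\mu]$.) Let $h>0$ be an eigenvalue of $\eta\bar H$.

For NIDS, the equation is $z^2-(2-h)\omega z+(1-h)\omega=0$. Nonreal roots have $|z|^2=(1-h)\omega<r_d^2$. The polynomial is positive for $z<0$, nonnegative at $\omega$, and has its vertex below $\omega$. So real roots lie in $[0,\omega]$, and $\omega<r_d$.

For EXTRA, nonreal roots have $|z|^2=1-\sigma/2-h<r_d^2$. A real root needs $k(\sigma)\ge0$, so $\theta$ lies between $\sigma$ and $\frac12$. Hence $0\le z\le1-\sigma/2<r_d$.

**Statement 2.** Agent 1 has $(A,C)=(0,1-1/K)$, and the others have $(A,C)=(1,0)$. Take $u_1=1-1/\kappa$ and $u_i=-1/\kappa$ for $i>1$. Set $y_i=\bar y+u_i/\sigma$, so that $w_i=\bar y+\frac{1-\sigma}{\sigma}u_i$. Eliminating $\bar y$ from the two distinct equations in (A.2), with $e=0$, gives

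$$s^2+\sigma\Big(\frac2\kappa+\frac{1-1/\kappa}{K}\Big)s+\frac\sigma\kappa=0,\qquad s=z-1. \tag{A.8}$$

Each nonzero root $z$ is an eigenvalue. The product of the two roots $z$ is $1-\sigma/\kappa-\sigma(1-1/\kappa)/K$, which is at least $r_d^2-\sigma/\kappa$.

For $\sigma=1$, (A.2) forces all $u_i$ with $i>1$ to be equal, so (A.8) gives all nonzero eigenvalues. Put $\kappa=4K^2$ and $s=-\zeta/(2K)$. Then (A.8) becomes $\zeta^2-(2+o(1))\zeta+1=0$, so $1-r(H)\sim1/(2K)$. Finally, $1-a(\mu)\sim1/(4K)$ and $1-r_0(H)=1/\kappa$. ∎

### A.6 Proof of Theorem 3.7

**A variational description of the rate.** Fix $z=1-\theta\in(r_d,1)$. For EXTRA and gradient tracking, let $Q_z(x)=\langle x,M_zx\rangle$. For method (1), let

$$Q_z(w)=\langle w,Rw\rangle-\tfrac z\theta\big(\langle w,W^{\dagger}w\rangle-\|w\|^2\big)$$

on the range of $W$, and let $Q_z=-\infty$ elsewhere.

In each case, $z$ is an eigenvalue exactly when $Q_z$ is degenerate. For (1), a nonzero null vector $y$ of $\Pi(z)$ gives the nonzero null vector $Wy$ of $Q_z$. Conversely, let $w$ be a nonzero null vector of $Q_z$. Then $n=\frac\theta zRw-(W^\dagger-I)w$ lies in $\ker W$, and $y=W^\dagger w+n$ is a nonzero null vector of $\Pi(z)$.

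By (A.7) and Case 2 of A.4, $Q_z$ is negative definite on $\mathcal D$. Define the Schur complement

$$S_z(v)=\max_{w_1\in\mathcal D}Q_z(\mathbf 1\otimes v+w_1).$$

This quadratic form is continuous in $z$, singular exactly at eigenvalues, and positive definite for $z$ near $1$. All eigenvalues of modulus above $r_d$ are real and positive. Hence, for $z_0\in(r_d,1)$,

$$r(H)<z_0\iff S_z\succ0\ \text{ for all }z\in[z_0,1). \tag{A.9}$$

**Statement 1.** Let $z>\max\{r_d,\frac12\}$. For the three gradient methods, $Q_z$ is affine in $H$. For (P),

$$R_z(h)=-\frac z\theta+\frac{\rho(z-\theta)}{\theta}\cdot\frac1{\rho-\theta(\rho+h)},$$

which is operator convex on $[0,L]$ because $z>\theta$. So $\tau\mapsto S_z^\tau(v)$ is a maximum of convex functions, and is convex.

Taking $w_1=0$ and applying Jensen's inequality gives $S_z^\tau(v)\ge Q_z^0(\mathbf 1\otimes v)$. The right side equals $S^0_z(v)$, because homogeneous data does not couple consensus vectors to $\mathcal D$. A convex function on $[0,1]$ that is minimal at $0$ is nondecreasing. Now apply (A.9).

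**Statement 2.** Extended by $+\infty$ off the range of $W$, the form $\langle w,W^\dagger w\rangle$ equals $\sup_y\{2\langle w,y\rangle-\langle y,Wy\rangle\}$. It is therefore nonincreasing in $W$. For EXTRA, $M_z=\eta H-\theta-\frac{1-2\theta}{2\theta}\Lambda$ with $\theta<\frac12$. In both cases $S_z$ is nondecreasing in $W$, and (A.9) applies.

**Statement 3.** We have $1-a(\mu)\le\mu\varphi(0)\le\sigma g/8\le1-r_d$, so Theorem 3.4 gives the left inequality.

For the right inequality, take $\theta=\mu\varphi(0)(1+4\delta)$. Then $\theta\le\frac3{16}\sigma g$, so $z>r_d$ and $z\ge\frac{13}{16}$. It follows that $\theta/(z\sigma g)\le2\delta$. From (2),

$$R_z(h)\le Y(h)-\frac{\theta}{\gamma\varphi(0)},\qquad 0\le Y(h):=\frac{h\varphi(h)}{\gamma\varphi(h)-\theta}\le\frac{\min\{1,\ gh/\gamma\}}{g-\theta}.$$

Let $v$ be a unit vector with $\bar Hv=\mu v$. The triangle inequality for $\|Y(H)^{1/2}\cdot\|$ gives

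$$Q_z(\mathbf 1\otimes v+w_1)\le\frac{\big(\sqrt{g\mu/\gamma}+\|w_1\|\big)^2}{g-\theta}-\frac{z\sigma\|w_1\|^2}{\theta(1-\sigma)}-\frac{\theta}{\gamma\varphi(0)}.$$

If $\sigma=1$, only $w_1=0$ occurs and the middle term is absent. Maximizing over $\|w_1\|$,

$$S_z(v)\le\frac{g\mu/\gamma}{g-\theta-\theta(1-\sigma)/(z\sigma)}-\frac{\theta}{\gamma\varphi(0)}\le\frac\mu\gamma\Big(\frac1{1-2\delta}-1-4\delta\Big)\le0 .$$

By (A.9), $1-r(H)\le\theta$. Assumption 3.2 gives $\varphi(0)\le(1+\mu/\gamma)\varphi(\mu)$, and $\mu/\gamma\le\delta$. Therefore

$$\theta\le(1+\delta)(1+4\delta)(1-a(\mu))\le(1+6\delta)(1-a(\mu)).\qquad∎$$

### A.7 Proof of Corollary 4.1

For both parameter choices, $1/g\le1+\sqrt{\kappa\sigma}$ and $1/(1-a(\mu))\le1+\sqrt{\kappa/\sigma}$. For (G), the second bound uses $(1-1/\kappa)^K\le1/(1+K/\kappa)$. Since $1-r_d\ge\sigma g/2$,

$$\frac1{1-r_*}\le2\sqrt{\kappa/\sigma}+\frac2\sigma .$$

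Apply Theorem 3.4(4) with $\varepsilon=(1-r_*)/2$. ∎
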